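# Nested Dropout Beyond PCA: Exact Rates for Ordered Nonlinear Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested dropout trains a network so that every prefix of its hidden units can be used on its own. With linear units it recovers PCA, so each prefix is optimal whatever the prior over truncations. We determine what replaces this result when the units are arbitrary nonlinear functions and the decoder is linear.

For the standard geometric prior, the worst-case squared error of the first $b$ units of a global minimizer has decay exponent exactly $\theta=0.365\ldots$, at every value of the geometric parameter. This is the exponent of matching pursuit, while the optimal exponent is $1$. We then show that the loss is caused by the prior alone. We give a single prior whose minimizers, for every family of units and every target, attain the best exponent of any ordered network, up to exponent $2$. Finally, we find the cost of ordering itself for shallow ReLU networks. On every smooth non-affine target, unordered networks have exponent at least $4$, the best ordered networks have exponent exactly $2$, and geometric nested dropout has exponent at most $1$.

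## 1. Introduction

A representation that can be truncated anywhere lets one trained model serve many budgets. Rippel, Gelbart and Adams (2014) introduced nested dropout to learn such representations: one draws an index $b$ from a prior, keeps the first $b$ units, and minimizes the expected loss. The same principle underlies ordered dropout (Horváth et al., 2021), Matryoshka representations (Kusupati et al., 2022) and nested feed-forward layers (Devvrit et al., 2023).

The main justification for the method is a theorem about linear autoencoders. There, nested dropout recovers the ordered principal components, so each prefix is as good as a model trained for that width. Oftadeh et al. (2020), Bao et al. (2020) and Talukder et al. (2026) refine this theorem, again for linear models. The linear case is special because one solution minimizes all the truncated losses at once. With nonlinear units the truncations compete; Hua and Xiao (2026) exhibit such a conflict for sign-quantized retrieval codes. Two questions then arise. How much accuracy is lost by requiring an order? And does the nested dropout objective select a good order?

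We answer both at the level of convergence exponents. We keep the shared linear decoder of Rippel et al. and let the encoder of each unit come from an arbitrary family, shallow or deep.

**The geometric prior.** Although the units are optimized jointly, the global minimizers have exactly the worst-case exponent of the greedy algorithm that fits one unit at a time. Moving the geometric parameter toward $1$ does not improve this exponent (Theorems 1 and 2).

**An optimal prior.** Good orders exist (Theorem 3), and nested dropout selects one if the prior increases linearly within long blocks of indices. The guarantee holds separately for each target and each family of units, and the prior depends on neither (Theorem 4). Its tail can be lighter than geometric. Rippel et al. suggested training infinitely many units under a prior with finite mean and variance, and this shows that doing so can be rate optimal.

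**Standard architectures.** For threshold and ReLU units, the geometric prior loses at least half of the attainable exponent on every nondegenerate smooth target (Theorem 5). This includes the one-layer binary autoencoder with a linear decoder.

## 2. Ordering nonlinear units with nested dropout

Let $\mathcal H$ be a real Hilbert space and $f\in\mathcal H$ a target. In applications, $\mathcal H$ consists of the square-integrable $\mathbb R^D$-valued functions of the input $y$. The target is the identity for an autoencoder, and a conditional mean for denoising or regression.

**Units.** A *dictionary* $\mathcal D$ is a symmetric subset of the unit ball of $\mathcal H$. Its elements are *atoms*, and a *unit* is a real multiple of an atom. A hidden unit with encoder $\phi$ and decoder column $\gamma$ is the function $y\mapsto\gamma\,\phi(y)$. We write $\mathcal B$ for the closed convex hull of $\mathcal D$, which is the unit ball of the usual variation norm.

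**Ordered networks.** An *ordered network* is a sequence $v=(v_1,v_2,\ldots)$ of units. Its $b$-truncation, residual and cost are
$$
f_b=v_1+\cdots+v_b,\qquad r_b=f-f_b,\qquad C_b=\|r_b\|^2\qquad(b\ge0).
$$
For $b\ge1$, let $\bar C_b$ be the mean cost over the octave $[2^i,2^{i+1})$ that contains $b$. The *exponent* of the network is the supremum of the $a$ for which $\bar C_b=O(b^{-a})$.

**The nested dropout problem.** Given a prior with $p_b>0$ for all $b\ge1$, a *minimizer* is an ordered network that minimizes
$$
\sum_{b\ge1}p_bC_b. \tag{1}
$$
The problem with $K$ units adds the constraint $v_k=0$ for $k>K$. Unless stated otherwise, $K=\infty$.

Minimizers exist whenever every bounded sequence of units has a subsequence converging weakly to a unit. Indeed, each $f_b$ stays bounded along a minimizing sequence, so a diagonal argument, weak lower semicontinuity and Fatou's lemma apply.

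### 2.1 Interpretation

The geometric prior is $p_b=\delta\rho^{b-1}$, where $0<\rho<1$ and $\delta=1-\rho$. It is memoryless, so the tail $(v_{n+1},v_{n+2},\ldots)$ of a minimizer is a minimizer for the target $r_n$. Each unit is therefore chosen by the same rule, which looks about $1/\delta$ units ahead.

At $\rho=0$ this rule becomes *matching pursuit* (Mallat and Zhang, 1993), which adds the single unit that most reduces the error. For a linear autoencoder, matching pursuit is PCA by deflation. The linear theory thus cannot distinguish optimal prefixes from greedy ones. For nonlinear units the two have different rates.

## 3. The exact exponent of the geometric prior

### 3.1 Definitions and prior results

Every $f\in\mathcal B$ can be approximated by $b$ units with squared error $O(1/b)$, and this is optimal for general dictionaries (Pisier, 1981; Jones, 1992; Barron, 1993).

Matching pursuit is slower. For $s>0$ put
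$$
\lambda(s)=\frac{(s+1)^2}{s(s+2)}.
$$
The function $\lambda(s)^{s+2}$ is decreasing. Define $s_*$ and $\theta$ by
$$
\lambda(s_*)^{s_*+2}=s_*+1,\qquad \theta=\frac{s_*}{s_*+2}. \tag{2}
$$
Then $1.15<s_*<1.16$ and $\theta=0.365\ldots$.

Improving on DeVore and Temlyakov (1996) and Konyagin and Temlyakov (1999), Sil'nichenko (2004) proved that the squared error of matching pursuit on $\mathcal B$ has exponent at least $\theta$. Klusowski and Siegel (2025), building on Livshitz and Temlyakov (2003) and Livshits (2009), proved that $\theta$ is sharp.

Neither result applies to (1). A minimizer may choose an atom that correlates poorly with the residual, or increase the error to prepare a later cancellation.

### 3.2 Nested dropout has the exponent of matching pursuit

Proofs are deferred to the appendices.

**Theorem 1.** *Let $0<\rho<1$ and $0<a<\theta$. For every dictionary and every $f\in\mathcal B$, every minimizer under the geometric prior satisfies*
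$$
C_b\le c(a,\rho)\,b^{-a}\qquad(b\ge1).
$$

The proof uses the value of problem (1) to define a seminorm. In that seminorm, the expected future residual obeys the same recursions as a greedy residual.

**Theorem 2.** *Let $0<\rho<1$ and $a>\theta$. There are a dictionary, a target $f\in\mathcal B$ that is a sum of finitely many units, and $c>0$, such that minimizers under the geometric prior exist and all of them satisfy*
$$
C_b\ge c\,b^{-a}\qquad(b\ge1).
$$
*For every finite $K$, the minimizers with $K$ units satisfy the same bound for $b\le K$, with the same $c$.*

Thus the global optimum can converge slowly even when a finite network represents the target exactly. The example can be viewed as an autoencoding problem, through an isometry into $L^2[-1,1]$ that sends $f$ to a multiple of the identity.

## 4. Recovering the optimal rate with ramp priors

### 4.1 Good orders exist

**Definition.** Let $0<a<2$. A dictionary is *$a$-balanced* if, for some $A$, every list of $2m$ atoms splits into two lists of $m$ atoms whose sums differ in norm by at most $Am^{1-a/2}$.

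**Theorem 3.** *If $\mathcal D$ is $a$-balanced, then every $f\in\mathcal B$ has an ordered network with $C_b\le c(a,A)(b+1)^{-a}$ for all $b\ge0$. Every dictionary is $1$-balanced. For $0<a<2$, a dictionary is $a$-balanced if $\mathcal B$ can be covered by $2^n$ balls of radius $O(n^{-a/2})$.*

For general dictionaries, series with exponent $1$ were obtained earlier by Livshits (2006). The covering condition gives faster rates. For ReLU$^\nu$ units on a ball in $\mathbb R^d$, Siegel and Xu (2021) proved that it holds with $a=1+(2\nu+1)/d$. They also proved that this exponent is optimal on $\mathcal B$ for unordered networks with bounded output weights. When $d>2\nu+1$, a single ordered network therefore attains this rate at every width.

### 4.2 A prior that selects a good order

**Definition.** Let $q_0\le q_1\le\cdots$ be positive integers, and put $N_j=q_0+\cdots+q_{j-1}$, with $N_0=0$. Block $j$ consists of the indices $2^{N_j}\le b<2^{N_{j+1}}$. A *ramp prior* is a probability distribution of the form
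$$
p_b=\pi_j\,b\quad\text{on block }j,\qquad 0<\pi_{j+1}\le\tfrac12\,4^{-q_{j+1}}\pi_j .
$$

To sample from it, one picks a block and then an index in that block with probability proportional to $b$. The slopes $\pi_j$ may decrease arbitrarily fast.

**Theorem 4.** *For every $0<a<2$ there is $q(a)$ with the following property. Fix a ramp prior with $q_j\ge q(a)$ for all large $j$, and take any dictionary and any target. If some ordered network has costs at most $A(b+1)^{-a}$ for all $b\ge0$, then every minimizer satisfies*
$$
\bar C_b\le c\,A\,4^{q_j}\,b^{-a}\qquad\text{for $b$ in block $j$}.
$$
*The constant $c$ depends only on $a$ and the sequence $(q_j)$.*

With a large constant $q_j$, Theorems 3 and 4 give $\bar C_b=O(1/b)$ on $\mathcal B$ for every dictionary.

With $q_j=j+1$, the factor $4^{q_j}$ is $b^{o(1)}$ and the theorem applies to all $a<2$ at once. We call such a ramp prior *universal*. If any ordered network has exponent $a$, then every minimizer under a universal ramp prior has exponent at least $\min(a,2)$.

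The idea of the proof is that earlier units can be cancelled gradually, without a large intermediate error. A network can therefore switch to any competitor at the start of a block. A long ramp makes this switch worthwhile whenever the network has fallen behind.

## 5. Binary and rectified linear units

Let the input be uniform on the unit ball $\Omega\subset\mathbb R^d$. Let the units be all functions
$$
y\mapsto\gamma\,\sigma_\nu(\omega\cdot y+\beta),\qquad\gamma\in\mathbb R^D,\ \omega\in\mathbb R^d,\ \beta\in\mathbb R,
$$
where $\sigma_0(t)=\mathbf 1[t>0]$ and $\sigma_1(t)=\max(t,0)$.

**Theorem 5.** *Let $\nu\in\{0,1\}$. Let $f:\mathbb R^d\to\mathbb R^D$ be $C^\infty$ and not a polynomial of degree at most $\nu$ on $\Omega$. Then minimizers exist for every prior of full support, and the following hold.*

1. *For each $b$, some network of $b$ units has squared error $O(b^{-2\nu-2})$.*
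2. *No ordered network has exponent greater than $2$.*
3. *Under a universal ramp prior, every minimizer has exponent exactly $2$.*
4. *Under any geometric prior, every minimizer has exponent in $[\theta,1]$.*

Part 1 is a standard type of estimate (compare Siegel and Xu, 2022), included for comparison. For ReLU units, requiring an order loses at least half of the exponent, and the geometric prior loses at least half of what remains.

The case $\nu=0$, $f(y)=y$ is a binary autoencoder, and $b$ is its code length in bits. Changing only the prior raises its exponent from at most $1$ to $2$.

## 6. Discussion and future work

In the linear theory, any prior with full support gives the same solution. For nonlinear units, the prior determines the exponent. Tail weight does not explain the difference, since a ramp prior can have a lighter tail than a geometric one. The useful feature is a long range of widths over which the prior does not decay.

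Our results concern global minimizers of the population objective with a shared linear decoder. They do not address training dynamics or deep decoders. Theorem 4 controls octave averages, and hence all but a small fraction of the widths in each octave, but it does not exclude isolated bad widths. The barrier at exponent $2$ comes from using every prefix. If only widely spaced checkpoints matter, a network can be cancelled and rebuilt between them.

Two exponents remain undetermined: the exact value in part 4 of Theorem 5, and the worst-case exponent under a monotone power-law prior.

## Appendix A. Proofs for Section 3

Throughout the appendices, $c$ denotes a positive constant that may change from line to line.

For an ordered network $v$, set
$$
Q(v)=\sum_bp_b\|f_b\|^2,\qquad h(v)=\sum_bp_bf_b .
$$
Networks of finite cost have $Q<\infty$, and then $\|h\|^2\le Q$. The objective for a target $r$ equals $\|r\|^2-2\langle r,h\rangle+Q$. Define the seminorm
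$$
|r|=\sup\{\langle r,h(v)\rangle:Q(v)\le1\}.
$$
Networks can be multiplied by any real number. Hence $|\langle x,h(v)\rangle|\le|x|\sqrt{Q(v)}$ for all $x$, the optimal value for $r$ is $\|r\|^2-|r|^2$, and a minimizer satisfies
$$
\langle r,h\rangle=Q=|r|^2. \tag{3}
$$
The networks $(g,0,0,\ldots)$ with $g\in\mathcal D$ show that $|\langle x,f\rangle|\le|x|$ for all $f\in\mathcal B$.

### A.1 Proof of Theorem 1

The energy and mass recursions below are modeled on DeVore and Temlyakov (1996). Comparing two different times follows the approach of Konyagin and Temlyakov (1999) and Sil'nichenko (2004).

**Step 1: recursions.** Let $v$ be a minimizer, and let $h_n$ be the value of $h$ on its tail $(v_{n+1},v_{n+2},\ldots)$. Put
$$
w_n=|r_n|,\qquad z_n=\sum_bp_br_{n+b}=r_n-h_n,\qquad V_n=\sum_bp_bC_{n+b}.
$$
The tail is a minimizer for $r_n$, so (3) gives
$$
V_n=C_n-w_n^2=\langle r_n,z_n\rangle,\qquad|\langle x,h_n\rangle|\le|x|\,w_n .
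$$
Splitting off the term $b=1$ in the sums defining $V_{n-1}$ and $z_{n-1}$ gives
$$
V_{n-1}=V_n+\delta w_n^2,\qquad z_{n-1}=z_n+\delta h_n. \tag{4}
$$

Let $\beta_n=1+w_0+\delta(w_1+\cdots+w_n)$. Since $z_0=f-h_0$, we have $|\langle x,z_n\rangle|\le|x|\beta_n$. In particular,
$$
V_n\le w_n\beta_n. \tag{5}
$$
For $m\le n$, we have the identity
$$
V_m=\langle r_m,z_m-z_n\rangle+\langle z_m,r_n\rangle+\langle h_m,r_n\rangle-\langle r_m,h_n\rangle,
$$
and therefore
$$
V_m\le w_m(\beta_n-\beta_m)+w_n\beta_m+2w_mw_n. \tag{6}
$$
Also $V_0\le1$ and $\beta_0\le2$. By (4), $w_n\le\delta^{-1/2}$ and $\beta_n-\beta_{n-1}\le1$.

**Step 2: decay in terms of $\beta$.** Define $s$ by $a=s/(s+2)$, so that $s<s_*$, and write $\lambda=\lambda(s)$. We have $\lambda>1.27>s$ and
$$
1+s-s\lambda=\frac{s\lambda}{s+1}. \tag{7}
$$
Since $\lambda^{s+2}>s+1$, identity (7) gives $s(\lambda-1+\lambda^{-s-1})<1$. Choose $\epsilon>0$ such that
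$$
(1+\epsilon)s(\lambda-1+\lambda^{-s-1})<1,\qquad(1+\epsilon)s\le\lambda. \tag{8}
$$

Let $V(x)$ interpolate linearly between the points $(\beta_n,V_n)$, and let $w=-V'$. By (4), $w=w_n$ on $(\beta_{n-1},\beta_n)$. If $\beta_n$ has a finite limit, then $w_n\to0$, and $V_n\to0$ by (5). In that case set $V=w=0$ beyond the limit.

Apply (6) to the indices whose intervals contain $x$ and $\lambda x$, letting $n\to\infty$ if $\lambda x$ is beyond the limit. For almost every $x\ge2$,
$$
V(x)\le\big((\lambda-1)x+2+2\delta^{-1/2}\big)w(x)+(x+1)w(\lambda x).
$$
For $x$ above some $X_0=X_0(s,\rho)\ge2$, the right side is at most $(1+\epsilon)x[(\lambda-1)w(x)+w(\lambda x)]$. Hence, for $X\ge X_0$,
$$
U(X):=\int_X^\infty\frac{V(x)}x\,dx\le(1+\epsilon)\Big[(\lambda-1)V(X)+\frac{V(\lambda X)}\lambda\Big].
$$

Multiply by $sX^{s-1}$ and integrate over $[X_0,T]$. Write $I_T=\int_{X_0}^TV(x)x^{s-1}dx$, and note that $\int_T^{\lambda T}V(x)x^{s-1}dx\le(\lambda T)^sU(T)$. We obtain
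$$
I_T+T^sU(T)-X_0^sU(X_0)\le(1+\epsilon)s\Big[(\lambda-1+\lambda^{-s-1})I_T+\frac{T^sU(T)}\lambda\Big].
$$
By (8), $I_T\le c(s,\rho)$ for all $T$. Since $V$ is nonincreasing and at most $1$, it follows that $V_n\le c\beta_n^{-s}$.

**Step 3: decay in terms of $n$.** Combining this bound with (4) and (5) gives
$$
V_{n-1}-V_n\ge c\,V_n^{2+2/s}.
$$
For $t\le1$, at most $O(t^{-1-2/s})$ indices can therefore have $V_n\in(t,2t]$. Summing over dyadic ranges gives $V_n\le c(n+1)^{-s/(s+2)}$. Finally, $C_b\le V_{b-1}/\delta$. ∎

### A.2 Two lemmas

As in the lower bounds for matching pursuit cited in Section 3.1, we will prescribe the residuals and read the dictionary off their increments. We obtain the residuals from an explicit positive definite kernel.

**Lemma 1.** *Let $s_*<s<1.16$. There are $\eta>1$, $\kappa<s$ and a continuous function $G:[0,\infty)\to[0,\infty)$, which is $C^1$ away from $1$ and satisfies $G(0)=0$ and $G(1/y)=y^sG(y)$, such that:*

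*(a) $G(y)\le y^{-s}$ for $y\ge1$, with equality on $[1,\eta]$;*

*(b) $-G'$ is positive and nonincreasing on $(1,\infty)$, and $|G'|\le\kappa$ on $(0,1)$;*

*(c) for each $\Lambda>1$, the matrix $\big(\Lambda^{s(j-i)/2}G(\Lambda^{j-i})\big)_{i,j\ge0}$ dominates a positive multiple of the identity.*

*Proof.* Write $\lambda=\lambda(s)$ and $\kappa=\eta s\lambda^{s+2}/(s+1)$. Since $s>s_*$, we have $\kappa<s$ when $\eta$ is close to $1$. Define
$$
G(y)=\begin{cases}y^{-s},&1\le y\le\eta,\\ \eta^{-s}(1+s-sy/\eta),&\eta\le y\le\eta\lambda,\\ \kappa y^{-s-1},&y\ge\eta\lambda,\end{cases}
$$
and extend $G$ to $[0,1]$ by the stated symmetry. By (7), the pieces match in value and derivative. The middle piece is tangent to $y^{-s}$, and the last decays faster than $y^{-s}$. This gives (a) and the first half of (b).

For $y>1$ we have $G'(1/y)=-y^{s+1}(sG(y)+yG'(y))$. On the three pieces this equals, respectively,
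$$
0,\qquad\eta s(s+1)(y/\eta)^{s+1}(y/\eta-1),\qquad\kappa .
$$
It is continuous and nondecreasing in $y$, which completes (b).

For (c), consider the even function $\chi(t)=e^{st/2}G(e^t)$. In the sense of distributions,
$$
(1+s/2)^2\chi-\chi''=s\,\delta_0+\varphi .
$$
Here $\delta_0$ is the Dirac mass, and $\varphi(t)$ equals $(1+s)e^{-s|t|/2}$ for $|t|<\ln\eta$, equals $(1+s)^2\eta^{-s}e^{s|t|/2}$ for $\ln\eta<|t|<\ln(\eta\lambda)$, and vanishes elsewhere.

Let $L=\ln\lambda<0.244$. As $\eta\to1$, the Fourier transform $\hat\varphi(\xi)$ converges uniformly to $2(1+s)^2\int_0^Le^{st/2}\cos(\xi t)\,dt$. Using $\sin(x)/x\ge-1/\pi$ and the convexity of the exponential,
$$
\int_0^Le^{st/2}\cos(\xi t)\,dt\ge-\frac L\pi-\frac L2\big(e^{sL/2}-1\big)>-0.1 .
$$
Since $2(1+s)^2<9.4$ and $s>1.15$, we get $s+\hat\varphi\ge0.1$ for $\eta$ close to $1$. Thus
$$
\hat\chi(\xi)=\frac{s+\hat\varphi(\xi)}{(1+s/2)^2+\xi^2}
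$$
is positive, continuous and integrable.

The quadratic form in (c), at a finitely supported vector $(t_j)$, equals $\frac1{2\pi}\int|\sum_jt_j\Lambda^{\mathrm ij\xi}|^2\hat\chi(\xi)\,d\xi$. Restricting the integral to one period and applying Parseval's identity proves (c). ∎

The next lemma says that minimizers are nearly greedy when the atoms are nearly orthogonal.

**Lemma 2.** *Let $\mathcal D=\{\pm g_1,\pm g_2,\ldots\}$, where $\|g_i\|=1$, $|\langle g_i,g_j\rangle|\le\mu$ for $i\ne j$, and $g_i\to0$ weakly. Suppose $\max_i|\langle r,g_i\rangle|=1$. Let $v$ be a minimizer for $r$ under the geometric prior with $1\le K\le\infty$ units, and write $v_1=tg$ with $g\in\mathcal D$. Then, with $c$ depending only on $\rho$,*
$$
\|h(v)\|\le c,\qquad1-\langle r,g\rangle^2+(t-\langle r,g\rangle)^2\le c\mu .
$$

*Proof.* Since $v_k=f_k-f_{k-1}$, we have $\sum_k\rho^k\|v_k\|^2\le cQ$. Hence $h=\sum_k\rho^{k-1}v_k$ converges absolutely. Optimality under rescaling gives
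$$
Q=\langle r,h\rangle\le\sum_k\rho^{k-1}\|v_k\|\le c\sqrt Q .
$$
So $\|h\|^2\le Q\le c$. Young's convolution inequality now gives
$$
\sum_bp_b\Big(\sum_{k\le b}\|v_k\|\Big)^2\le c\sum_k\rho^k\|v_k\|^2\le c. \tag{9}
$$

Let $a_i=\langle r,g_i\rangle$, and let $x^b$ be the vector of total coefficients of the atoms in $v_1,\ldots,v_b$. The gain $\|r\|^2-\|r-f_b\|^2$ differs by at most $\mu\|x^b\|_1^2$ from
$$
W_b=\sum_i\big(2a_ix^b_i-(x_i^b)^2\big).
$$
We have $W_b\le A_b$, where $A_b$ is the sum of the $\min(b,K)$ largest $a_i^2$.

The network that lists the units $a_ig_i$ in decreasing order of $|a_i|$ attains every $A_b$, and for it the left side of (9) is also at most $c$. Comparing $v$ with this network gives $\sum_bp_b(A_b-W_b)\le c\mu$. All terms are nonnegative, and the term $b=1$ gives the claim. ∎

### A.3 Proof of Theorem 2

Choose $s\in(s_*,1.16)$ with $s/(s+2)\le a$, and take $G,\eta,\kappa$ from Lemma 1. Choose $\Lambda>1$ so close to $1$ that, with $\vartheta=\Lambda^{-s-1}$,
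$$
\Lambda^2\le\eta,\qquad\kappa\le s\vartheta^2,\qquad\vartheta>\tfrac12 .
$$
Let $M$ be a large integer. Every $o(1)$ below refers to $M\to\infty$ and is uniform in all indices.

**Step 1: the residuals.** Put $x_{-1}=0$. For $i,j\ge0$ put
$$
x_j=\Lambda^j,\qquad\ell_j=x_j-x_{j-1},\qquad\Gamma_{ij}=x_i^{-s}G(x_j/x_i).
$$
The matrix $\Gamma$ is symmetric, and $0\le\Gamma_{ij}\le x_{\max(i,j)}^{-s}$, with equality on the right when $|i-j|\le2$.

Let $D_0=1$ and $D_j=x_{j-1}^{-s}-x_j^{-s}$ for $j\ge1$. Define
$$
m_j=\lceil M\ell_j^2/D_j\rceil\asymp Mx_j^{s+2},\qquad n_0=0,\qquad n_j=m_1+\cdots+m_j .
$$
For $l\ge1$, let $H_l$ be the piecewise linear hat function that equals $1$ at $n_l$ and vanishes outside $(n_{l-1},n_{l+1})$. Put $P_l=\sum_bp_bH_l(b)$.

We correct $\Gamma$ slightly, so that the network built in Step 2 is exactly stationary for (1). For $j\ge1$ set
$$
T_j=\sum_{l>j}P_l(\Gamma_{j-1,l}-\Gamma_{j,l}),\qquad e_j=-\frac1{P_{j+1}}\sum_{i\ge j}T_i .
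$$
The term $l=j+1$ of $T_j$ vanishes, so $|T_j|\le x_j^{-s}\rho^{n_{j+1}}$. Also $P_{j+1}\ge\delta\rho^{n_j}/m_{j+1}$. Therefore
$$
|e_j|\le\delta^{-2}m_{j+1}\rho^{m_{j+1}}x_j^{-s}=o(1)\,x_j^{-s}. \tag{10}
$$

Add $e_j$ to the entries $(j-1,j+1)$ and $(j+1,j-1)$ of $\Gamma$. By Lemma 1(c) and (10), the result is positive definite for large $M$. It is therefore the Gram matrix of vectors $R_0,R_1,\ldots$ in a Hilbert space.

Put $R_{-1}=0$ and $\Delta_j=R_{j-1}-R_j$, so that $\|\Delta_j\|^2=D_j$. For $j\ge1$,
$$
\langle R_j,\Delta_j\rangle=0,\qquad\sum_{l>j}P_l\langle R_l,\Delta_j\rangle=T_j+P_{j+1}e_j-P_{j+2}e_{j+1}=0. \tag{11}
$$

**Step 2: the dictionary.** For each $j\ge0$, take vectors $\xi_{j,1},\ldots,\xi_{j,m_j}$ with Gram matrix $I-\mathbf1\mathbf1^T/m_j$, in a new subspace orthogonal to everything else. They sum to zero. Define *group $j$* to consist of the atoms
$$
g_{j,i}=\frac{\Delta_j}{\sqrt{m_jD_j}}+\xi_{j,i}.
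$$
The dictionary consists of these atoms and their negatives.

Each group is orthonormal. Atoms in different groups have inner product at most $\mu=1/\min_jm_j=o(1)$ in absolute value. The atoms tend weakly to zero, so minimizers exist and Lemma 2 applies.

With $u_j=\sqrt{D_j/m_j}$ we have $\sum_iu_jg_{j,i}=\Delta_j$. The target is $f=R_0=-\Delta_0$, a sum of $m_0$ units. Rescaling it to lie in $\mathcal B$ changes only the final constant.

The *reference network* $v^*$ lists the units $u_jg_{j,i}$ for $j=1,2,\ldots$, in any order within each group. Write its $k$-th unit as $\alpha_kg_k$, with $\alpha_k=u_j$ in group $j$. For $b=n_{j-1}+tm_j$ with $0\le t\le1$, its residual is
$$
r_b^*=R_j+u_j\sum_{i\text{ unused}}g_{j,i}\ \in\ (1-t)R_{j-1}+tR_j+\operatorname{span}_i\xi_{j,i}. \tag{12}
$$

If $g_k$ is in group $j$, then $\langle r_b^*,g_k\rangle=0$ for $k\le b\le n_j$. By (11) and (12), the terms with $b>n_j$ cancel when weighted by $p_b$. Thus
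$$
\sum_{b\ge k}p_b\langle r_b^*,g_k\rangle=0\qquad(k\ge1). \tag{13}
$$

**Step 3: a uniform margin.** For $i\ge0$ and an atom $g$ in group $l$,
$$
\sqrt M\,x_i^{s+1}\langle R_i,g\rangle=\big(\text{mean of $-G'$ on }[x_{l-1}/x_i,\,x_l/x_i]\big)+o(1).
$$
This uses $\sqrt{m_lD_l}=(1+o(1))\sqrt M\ell_l$ and (10). The corrections enter only when $|l-i|\le3$, and then $\ell_l\asymp x_i$.

For $l=i+1$, the mean is a number $\sigma\ge s\vartheta$ that does not depend on $i$. For $l\ge i+2$ it lies in $[0,\vartheta\sigma]$. For $l\le i$ its absolute value is at most $\kappa\le\vartheta\sigma$. In particular,
$$
u_j=(\sigma+o(1))M^{-1/2}x_{j-1}^{-s-1}\qquad(j\ge1),
$$
so $u_j/2\le u_{j+1}\le u_j$ for large $M$.

Set $\zeta=(1-\vartheta)/8$. By (12), the following holds for large $M$:

> If $g_n$ is in group $j$, then $r_{n-1}^*$ has inner product $\alpha_n$ with every unused atom of group $j$. Its inner product with every other $g_{l,i}$ is at most $(1-4\zeta)\alpha_n$ in absolute value.

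**Step 4: every minimizer follows the reference network.** Let $v$ be a minimizer with $K\le\infty$ units, and let $\epsilon\in(0,1/2)$ be a constant chosen below. We prove by induction on $n\le K$ that, for a suitable order within the groups,
$$
v_k=(\alpha_k+\epsilon_k)g_k\ \text{ with }\ |\epsilon_k|\le\epsilon\alpha_k\quad(k\le n),\qquad\sum_{k\le n}|\epsilon_k|\le\zeta\alpha_{n+1}. \tag{14}
$$
The case $n=0$ is trivial.

Assume (14) for $n-1$. Then $\|r_{n-1}-r_{n-1}^*\|\le\zeta\alpha_n$. The unused atoms of the current group have inner product at least $(1-\zeta)\alpha_n$ with $r_{n-1}$. All other $g_{l,i}$ have inner product at most $(1-3\zeta)\alpha_n$ in absolute value.

The tail of $v$ is a minimizer for $r_{n-1}$. For large $M$, Lemma 2 therefore shows that $v_n$ uses an unused atom of the current group, which we label $g_n$. Since $|\langle r_{n-1},g_n\rangle-\alpha_n|\le\mu\zeta\alpha_n$, the lemma also gives $|\epsilon_n|\le\epsilon\alpha_n$.

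It remains to bound the sum in (14). Every atom has inner product at most $3\alpha_n$ with $r_n$. Let $h_n$ and $h_n^*$ be the values of $h$ on the tails of $v$ and $v^*$ after unit $n$. Lemma 2 gives $\|h_n\|\le c\alpha_n$ (and $h_n=0$ if $n=K$), while $\|h_n^*\|\le\alpha_n/\delta$.

Optimality of the coefficient of $g_k$ gives (13) with $r_b$ in place of $r_b^*$, for each $k\le n$. Subtracting the two equations and dividing by $\rho^{k-1}$ yields
$$
\epsilon_k+\sum_{l\le n,\ l\ne k}\rho^{\max(l-k,0)}\langle g_k,g_l\rangle\epsilon_l=-\rho^{n+1-k}\langle g_k,h_n-h_n^*\rangle .
$$
Let $E=\max_{k\le n}\rho^{-(n-k)/2}|\epsilon_k|$. Since $\sum_l\rho^{|l-k|/2}\le2/(1-\sqrt\rho)$, we get
$$
E\le\frac{2\mu}{1-\sqrt\rho}\,E+c\alpha_n .
$$
For large $M$ it follows that $E\le c\alpha_n$, with $c$ depending only on $\rho$.

Take an integer $T\le\min_jm_j$. Use the bound on $E$ for $k\le n-T$, and use $|\epsilon_k|\le\epsilon\alpha_k\le2\epsilon\alpha_n$ for the remaining $k$. This gives
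$$
\sum_{k\le n}|\epsilon_k|\le(c\rho^{T/2}+2T\epsilon)\,\alpha_n .
$$
Choose first $T$ and then $\epsilon$ so that the bracket is at most $\zeta/2$, and then choose $M$ large. None of these choices depends on $n$ or $K$. Since $\alpha_n\le2\alpha_{n+1}$, the induction is complete.

**Step 5: the rate.** Let $n_{j-1}\le b<n_j$ and $1\le b\le K$. By (11) and (12), $\|r_b^*\|^2\ge x_j^{-s}+\alpha_{b+1}^2$. By (14), $\|r_b-r_b^*\|\le\zeta\alpha_{b+1}$. Hence $C_b\ge(1-\zeta)^2x_j^{-s}$. Since $b\ge c\,x_j^{s+2}$, we conclude that
$$
C_b\ge c\,b^{-s/(s+2)}\ge c\,b^{-a}.\qquad∎
$$

## Appendix B. Proofs for Section 4

In this appendix $\tau=1-a/2$, so $0<\tau<1$.

### B.1 Proof of Theorem 3

We use recursive halving and Beck's partial coloring argument, both standard in discrepancy theory (see Matoušek, 1999).

**Ordering the atoms.** Fix $n$. Choose a list of atoms whose length is a power of two, at least $n$, and whose mean $\bar g$ is within $1/n$ of $f$. Split the list recursively into balanced halves, and order it so that each half is contiguous.

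The mean of a half of size $m$ differs from its parent's mean by at most $Am^{\tau-1}/2$. Summing over its ancestors shows that its sum is within $cm^\tau$ of $m\bar g$. Every prefix is a union of such sublists of distinct dyadic sizes. Hence the first $n$ atoms, each divided by $n$, have partial sums satisfying
$$
\Big\|S^{(n)}_k-\frac knf\Big\|\le c\,n^{-a/2}\qquad(0\le k\le n).
$$
Call these $n$ units list $n$.

**Building the network.** Start with list $1$. For $n=1,2,4,\ldots$, append $n$ triples. Each triple consists of the negative of the next unit of list $n$, followed by the next two units of list $2n$.

During stage $n$ the output is $S_n^{(n)}-S_k^{(n)}+S_l^{(2n)}$ with $|l-2k|\le2$, which is within $cn^{-a/2}$ of $f$. The stage ends at width at most $6n$. This proves the first claim.

**Balancing.** Pair up the $2m$ atoms, and let $d_1,\ldots,d_m\in2\mathcal B$ be the differences within pairs. Each choice of signs for the $d_i$ defines a split into equal halves. Random signs give a sum of mean squared norm at most $4m$, so every dictionary is $1$-balanced.

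Under the covering condition, the $2^m$ signed sums lie in $2^{\lfloor m/2\rfloor}$ balls of radius $cm^\tau$. Some ball contains the sums of at least $2^{m/2}$ sign vectors. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points, so two of these vectors differ in more than $m/10$ places. Half their difference assigns signs to those places, with a signed sum of norm at most $cm^\tau$. Repeat on the remaining places. The total norm is at most $c\sum_{i\ge0}(0.9^im)^\tau=O(m^\tau)$. ∎

### B.2 Proof of Theorem 4

For an ordered network $v$, put $E_{-1}=\|f\|$ and $E_i=(\bar C_{2^i})^{1/2}$ for $i\ge0$. Define
$$
y_i=2^iE_i,\qquad L_N(v)=\sum_{i=-1}^{N-1}(N-i)^2y_i .
$$
The next lemma rebuilds a prefix of any network along an almost straight line.

**Lemma 3.** *Let $N\ge1$ and $T=2^{N+4}$. There are an index $t\in[2^{N-1},2^N)$ with $\|r_t\|\le E_{N-1}$, and a list of $T$ units with partial sums $S_k$, such that $S_T=f_t$ and*
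$$
\Big(\frac1T\sum_{k=1}^T\Big\|S_k-\frac kTf_t\Big\|^2\Big)^{1/2}\le\frac{c\,L_N(v)}T,
$$
*where $c$ is an absolute constant.*

*Proof.* Set $t_{-1}=0$. For $0\le i<N$ choose $t_i\in[2^i,2^{i+1})$ with $\|r_{t_i}\|\le E_i$, and let $t=t_{N-1}$.

Piece $i$ consists of the units $v_k$ with $t_{i-1}<k\le t_i$, padded with zeros to length $\ell_i=2^{i+1}$. Its total $F_i$ has norm at most $E_{i-1}+E_i$. Its partial sums $F_{i,m}$, for $0\le m<\ell_i$, have the form $r_{t_{i-1}}-r_k$ with $t_{i-1}\le k\le t_i$, and only $k=t_i$ repeats. Their root mean square norm is therefore at most $c(E_{i-1}+E_i)$.

Let $d_i$ be the least power of two that is at least $2(N-i)^2$. Since $\sum_i1/d_i<1$, Kraft's inequality provides disjoint residue classes with moduli $d_i$. Since $d_i<4(N-i)^2\le2^{N-i+3}$, the number $J_i=T/(d_i\ell_i)$ is a positive integer. Fill the positions of class $i$ in $\{1,\ldots,T\}$ with $J_i$ consecutive copies of piece $i$, each scaled by $1/J_i$. Put zeros in all other positions. Then $S_T=\sum_iF_i=f_t$.

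Among the first $k$ positions, class $i$ has $m=k/d_i+O(1)$ members. Its contribution to $S_k$ is
$$
\frac{\lfloor m/\ell_i\rfloor F_i+F_{i,\,m\bmod\ell_i}}{J_i},
$$
which differs from $(k/T)F_i$ by at most $(2\|F_i\|+\|F_{i,\,m\bmod\ell_i}\|)/J_i$. As $k$ runs from $1$ to $T$, each residue $m\bmod\ell_i$ occurs equally often. The root mean square deviation of class $i$ is thus at most
$$
\frac{c\,(N-i)^2\,2^i(E_{i-1}+E_i)}T .
$$
Summing over $i$ by Minkowski's inequality proves the lemma. ∎

Now let $v$ be a minimizer, and let $\tilde v$ be the network with costs $\tilde C_b\le A(b+1)^{-a}$. Constants below may depend on $a$. The assumption gives $L_N(\tilde v)\le c\sqrt A\,2^{\tau N}$.

**Step 1: switching to the competitor.** We claim that every octave $i$ in block $j$ satisfies
$$
y_i\le c\big(L_{N_j}(v)+\sqrt A\,2^{\tau N_{j+1}}\big). \tag{15}
$$
The condition on the slopes gives
$$
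\sum_{b\ge2^{N_j}}p_b\,b^{-a}\le c\sum_{l\ge j}\pi_l4^{\tau N_{l+1}}\le c\,\pi_j4^{\tau N_{j+1}}. \tag{16}
$$
Also $\pi_jy_i^2\le\sum_{b\ge2^{N_j}}p_bC_b$. For $j=0$, comparing $v$ with $\tilde v$ directly proves (15).

For $j\ge1$, write $N=N_j$, $n=2^N$ and $L=L_N(v)+L_N(\tilde v)$. Apply Lemma 3 to both networks. This gives indices $t,\tilde t$ and lists $(u_k),(\tilde u_k)$ of length $T=16n$. Form a new network by keeping $v_1,\ldots,v_{n-1}$ and appending three segments.

1. Append $-v_{n-1},\ldots,-v_{t+1}$. This returns the output to $f_t$. Its costs repeat costs from octave $N-1$, at widths below $2n$. It therefore contributes at most $4y_{N-1}^2\le4L^2$ to $\sum_bbC_b$.

2. Append $-u_1,\tilde u_1,\ldots,-u_T,\tilde u_T$. After $2k$ of these units, the residual is
$$
\Big(1-\frac kT\Big)r_t+\frac kT\tilde r_{\tilde t}+\Big(S_k-\frac kTf_t\Big)-\Big(\tilde S_k-\frac kT\tilde f_{\tilde t}\Big).
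$$
After $2k-1$ units, the last bracket has $k-1$ in place of $k$, and there is an extra term $\tilde f_{\tilde t}/T$ of norm at most $cL/n$. The root mean square residual is thus at most $cL/n$. The widths are below $34n$, so this segment contributes at most $cL^2$ to $\sum_bbC_b$.

3. Append $\tilde v_{\tilde t+1},\tilde v_{\tilde t+2},\ldots$. The output now follows $\tilde v$ with a delay of at most $34n$. Since $\tilde t\ge n/2$, the cost at width $b$ is at most $cAb^{-a}$.

The new network has the same costs as $v$ for $b<n$, and $p_b\le\pi_jb$ for $b\ge n$. By the optimality of $v$ and (16),
$$
\pi_jy_i^2\le\sum_{b\ge n}p_bC_b\le c\,\pi_j\big(L^2+A\,4^{\tau N_{j+1}}\big).
$$
This proves (15).

**Step 2: iteration.** For $i<N_j$ we have $N_{j+1}-i\le(1+q_j)(N_j-i)$. Hence
$$
L_{N_{j+1}}(v)\le(1+q_j)^2L_{N_j}(v)+q_j^3\max_{N_j\le i<N_{j+1}}y_i .
$$
We may assume $A>0$. Put $Z_j=L_{N_j}(v)/(\sqrt A\,2^{\tau N_j})$. Then $Z_0\le1$, and (15) gives
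$$
Z_{j+1}\le c_1q_j^3\big(2^{-\tau q_j}Z_j+1\big),
$$
where $c_1$ depends only on $a$.

Choose $q(a)$ so that $c_1q^32^{-\tau q}\le1/2$ for all $q\ge q(a)$. Since $q_j$ is nondecreasing and eventually at least $q(a)$, induction gives $Z_j\le cq_j^3$, with $c$ depending on $a$ and $(q_j)$. So $2^{-\tau q_j}Z_j$ is bounded, and (15) becomes $y_i\le c\sqrt A\,2^{\tau N_{j+1}}$. Finally $N_{j+1}\le i+q_j$, so
$$
\bar C_{2^i}=4^{-i}y_i^2\le c\,A\,4^{q_j}\,2^{-ai}.\qquad∎
$$

## Appendix C. Proofs for Section 5

We prove Theorem 5, taking as dictionary all units of norm at most $1$.

**Existence.** Given a bounded sequence of units, normalize $(\omega,\beta)$ to the unit sphere and pass to a subsequence on which it converges. If the limiting activation is not almost everywhere zero on $\Omega$, the vectors $\gamma$ are bounded, and a further subsequence of the units converges in norm to a unit. Otherwise the measures of the supports tend to zero, and the units tend weakly to zero. The criterion of Section 2 applies.

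**The target is not an absolutely convergent sum of units.** Suppose $f=\sum_kv_k$ with $\sum_k\|v_k\|<\infty$. Let $\Omega'$ be an open concentric ball of radius less than $1$.

A unit whose hyperplane misses $\Omega'$, or which has $\omega=0$, is a polynomial of degree at most $\nu$ on $\Omega'$. Any other unit, written with $|\omega|=1$, satisfies $|\gamma|\le c(\Omega')\|v_k\|$. Its derivatives of order $\nu+1$ are measures carried by a hyperplane, with total variation on $\Omega'$ at most $c\|v_k\|$.

Each derivative of $f$ of order $\nu+1$ is therefore, on $\Omega'$, a finite measure carried by countably many hyperplanes. It is also a smooth function, so it vanishes. Since $\Omega'$ was arbitrary, $f$ is a polynomial of degree at most $\nu$ on $\Omega$, a contradiction.

**Part 2.** If the exponent exceeds $2$, the Cauchy–Schwarz inequality on each octave gives $\sum_b\sqrt{C_b}<\infty$. Since $\|v_b\|\le\sqrt{C_{b-1}}+\sqrt{C_b}$, the target is then an absolutely convergent sum of units, which is impossible.

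**The upper bound in part 4.** Use the notation of Appendix A.1; identities (3) and (4) hold for any target. By (3), $\delta\|v_{m+1}\|^2\le w_m^2$. Summing with (4) gives
$$
\sum_{k\ge n+2}\|v_k\|^2\le\delta^{-2}V_n\le\delta^{-2}C_n .
$$
Average over $n\in[2^i,2^{i+1})$ and apply the Cauchy–Schwarz inequality:
$$
\sum_{2^{i+1}<k\le2^{i+2}}\|v_k\|\le\delta^{-1}\big(2^{i+1}\bar C_{2^i}\big)^{1/2}.
$$
If the exponent exceeded $1$, the right side would be summable. The series $\sum_kv_k$ would then converge absolutely, and its sum would be $f$ because $\bar C_b\to0$. This is again impossible.

**A ridge expansion.** Multiply $f$ by a smooth cutoff that equals $1$ on $\Omega$, and expand the product in a Fourier series on $[-\pi,\pi]^d$. On $\Omega$ this gives
$$
f(y)=\sum_{m\ge1}\gamma_m\psi_m(\omega_m\cdot y),\qquad|\gamma_m|=|\omega_m|=1,
$$
where $\|\psi_m\|_{C^2}$ decays faster than any power of $m$. Multiply each $\psi_m$ by a fixed smooth cutoff that equals $1$ on $[-1,1]$ and vanishes on $(-\infty,-2]$. Then
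$$
\psi_m(t)=\int_{-2}^1\psi_m^{(\nu+1)}(u)\,\sigma_\nu(t-u)\,du\qquad(|t|\le1). \tag{17}
$$

**Part 1.** Piecewise constant or piecewise linear interpolation approximates $\psi_m$ by $n\ge0$ units with uniform error $c\|\psi_m\|_{C^2}(n+1)^{-\nu-1}$. Give $\lfloor b/(2m^2)\rfloor$ units to term $m$. This uses at most $b$ units, and the errors sum to $O(b^{-\nu-1})$.

**Part 3, and the lower bound in part 4.** By (17), a positive multiple of $f$ lies in the closed convex hull of the subdictionary
$$
\mathcal D_f=\Big\{\pm\frac{\gamma_m}{3m^2}\,\sigma_\nu(\omega_m\cdot y-u):\ m\ge1,\ u\in[-2,1]\Big\}.
$$
Theorem 1 then gives the lower bound $\theta$ in part 4.

Given an even number of atoms of $\mathcal D_f$, group them by $m$ and by sign. Sort each group by $u$, and assign its members alternately to two lists. At each $y$, an alternating sum of a monotone nonnegative sequence is bounded by its largest term. Each group therefore contributes at most $1/m^2$ to the norm of the difference between the two sums.

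The number of groups of odd size is even, so their starting sides can be chosen to make the lists equally long. The two sums differ by at most $2\sum_mm^{-2}$. Hence $\mathcal D_f$ is $a$-balanced for every $a<2$.

Theorem 3 now supplies, for each $a<2$, an ordered network with $C_b=O(b^{-a})$. Theorem 4, applied to the full dictionary, shows that every minimizer under a universal ramp prior has exponent at least $2$. By part 2, its exponent equals $2$. ∎
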